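\documentclass[prl,onecolumn]{revtex4}

\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tref}{\tau_r}

\begin{document}

\title{Anomalous transfer of strong correlations in integrate-and-fire neurons\\ with a refractory period}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Neurons that share a small part of their input become more correlated as they fire faster, at least up to moderate rates. We ask what becomes of this rule when almost all of the input is shared. For two identical, uncoupled leaky integrate-and-fire (IF) neurons with a positive refractory period, driven by white noises of correlation $c$, we prove that the long-window spike count correlation obeys $1-\rho\sim K(1-c)^{\kappa}$ as $c\to1$. The exponent is the root in $(0,1/2)$ of $\E\, e^{-2\kappa T}=\cos\pi\kappa$, where $T$ is the passage time from reset to threshold in membrane time constants. It is independent of the length of the refractory period, and it falls from $1/2$ to $0$ as the mean input increases. Hence, of two such pairs that differ only in mean input, the faster is the \emph{less} correlated once $c$ is close enough to $1$. The power law extends to a class of refractory nonlinear IF models that contract on average between spikes, including the quadratic model with finite, symmetric threshold and reset.
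\end{abstract}

\maketitle

A shared fluctuating drive can synchronize nonlinear systems that never interact~\cite{common}. In the nervous system this is one route to correlated firing, and it is also why a neuron presented twice with the same noisy current can repeat its spike times~\cite{Mainen}. Both effects are described by the curve $\rho(c)$ that takes the correlation of two input currents to the correlation of the resulting spike counts. Its slope at $c=0$ is the correlation susceptibility $S$. For IF neurons, de la Rocha \emph{et al.}~\cite{Rocha} and Shea-Brown \emph{et al.}~\cite{SB} found that $S$ increases with the firing rate at low to moderate rates; see also~\cite{Vilela}. Ref.~\cite{SB} further showed that a refractory period $\tref$ suppresses $S$ at rates near $1/\tref$.

Less is known about the other end of the curve, which measures how much a trace of private noise disturbs the spike count. Strong correlations have been analyzed for level crossings of Gaussian processes~\cite{Tchu} and for inputs with synchronous events~\cite{SK}. Deniz and Rotter~\cite{DR} computed $\rho(c)$ numerically for leaky IF cells without refractoriness, using an eigenfunction expansion. Closest to our question, Abouzeid and Ermentrout~\cite{AE} obtained closed forms for weakly driven phase oscillators, such as $\rho=1-\sqrt{1-c^2}$, in which $1-\rho$ vanishes as a square root. In this letter we show that for IF cells with a refractory period, however short, the square root law fails. We find the exponent that replaces it, at any noise amplitude, and show that it reverses the correlation-rate relationship of the leaky model. The same exponent governs the tail of the spike time jitter and the convergence of the expansion of $\rho$ in powers of $c$.

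The argument draws on several existing ideas. Power laws produced by random multipliers go back to Kesten~\cite{Kesten,Goldie} and are familiar in noise-induced synchrony~\cite{common,moment}. Matching a linear recursion at small scales to an unperturbed one at large scales is the strategy of Derrida and Hilhorst for random matrix products, made rigorous by Genovese, Giacomin and Greenblatt~\cite{DH}. For IF cells that cross threshold at finite speed, the multiplier contributed by a spike is a ratio of velocities~\cite{salt}. With white noise there are no such velocities, and the new ingredient is that refractoriness replaces this ratio by a Cauchy random variable.

\emph{Model} -- As in~\cite{SB}, we measure time in membrane time constants and take two cells with voltages
\begin{equation}\label{e.model}
dV_i=[\mu+f(V_i)]\,dt+\sigma\,dW_i ,\qquad i=1,2,
\end{equation}
where $W_1,W_2$ are standard Brownian motions with correlation $c=1-\ep\in[0,1]$. A cell spikes on reaching $V_T$. It is then held at $V_R$ for a time $\tref$, after which it is \emph{released} and is again \emph{active}. Throughout we assume
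\begin{equation}\label{e.ass}
\begin{gathered}
\sigma>0,\qquad \tref>0,\qquad -\infty<V_R<V_T<\infty,\\
f\in C^2,\qquad \sup_{v\le V_T}|f''(v)|<\infty,\qquad \limsup_{v\to-\infty}f'(v)<0 .
\end{gathered}
\end{equation}
This covers the leaky (LIF, $f=-V$) and quadratic (QIF, $f=V^2$) models. With $N_i(t)$ the number of spikes in $(0,t]$, the output correlation is
\[
\rho(c)=\lim_{t\to\infty}\frac{\mathrm{Cov}(N_1(t),N_2(t))}{\sqrt{\mathrm{Var}\,N_1(t)\,\mathrm{Var}\,N_2(t)}} .
\]
We will see that for $c<1$ the limit exists, and is the same for stationary and for fixed initial conditions. We call a spike of one cell a \emph{coincidence} if the other cell last fired a time $x\in[0,\tref)$ earlier, and we call $x$ the \emph{lag}. Simultaneous spikes count as one coincidence.

Let $Y$ solve Eq.~\eqref{e.model} from $V_R$, without reset, and let $T$ be its first passage time to $V_T$. The firing rate is $\nu=(\tref+\E T)^{-1}$, and $CV^2=\nu^2\,\mathrm{Var}\,T$. With $\zeta$ a standard Cauchy variable independent of $Y$, put
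\begin{equation}\label{e.AB}
\Phi_t=\exp\int_0^t f'(Y_u)\,du,\qquad \Lambda=\E\ln\Phi_T,\qquad
A=\zeta^2\Phi_T^2,\qquad B=2\zeta^2\int_0^T\frac{\Phi_T^2}{\Phi_u^2}\,du .
\end{equation}

\emph{Correlation transfer near $c=1$} -- We prove four properties of this model, under assumptions~\eqref{e.ass}. Limits are taken with all parameters but $c$ fixed.

{\it i}) If $\Lambda<0$, the equation
\begin{equation}\label{e.kappa}
\E\,\Phi_T^{2\kappa}=\cos\pi\kappa
\end{equation}
has exactly one root $\kappa\in(0,1/2)$, and there is a constant $K\in(0,\infty)$ such that
\begin{equation}\label{e.main}
1-\rho(c)\sim K(1-c)^\kappa\qquad\text{as } c\uparrow1 .
\end{equation}

{\it ii}) If $\Lambda<0$, the stationary lag divided by $1-c$ converges in law to the unique solution of $\ell\overset{d}{=}A\ell+B$, with $\ell$ independent of $(A,B)$. The tail $\PP(\ell>y)$ is asymptotic to a positive multiple of $y^{-\kappa}$.

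{\it iii}) If $\Lambda\ge0$, there is no power law: $(1-\rho)/(1-c)^q\to\infty$ for every $q>0$.

{\it iv}) For all $\mu$ and $\sigma$, we have $\Lambda<0$ in the LIF model, and in the QIF model with $V_R=-V_T$. In the LIF model, $\kappa$ decreases strictly from $1/2$ to $0$ as $\mu$ increases from $-\infty$ to $\infty$, and
\begin{equation}\label{e.bound}
\kappa<\frac{4}{\pi^2}\Big(\frac1\nu-\tref\Big).
\end{equation}

Before the proofs we describe the mechanism informally. Let $c=1$, and suppose that one cell fires while the other is a small distance $a$ below threshold. The follower fires after a Brownian passage time $x\approx a^2/(\sigma G)^2$, with $G$ standard normal. One refractory period later, the leader is released a time $x$ before the follower. It integrates a fresh stretch of noise alone and opens a gap $\sigma\sqrt{x}\,G'=aG'/|G|$, with $G'$ an independent standard normal. The spike has multiplied the gap by a Cauchy variable, and the cosine in Eq.~\eqref{e.kappa} comes from $\E|\zeta|^{2s}=1/\cos\pi s$. If $\tref$ were zero, the leader would instead integrate the very noise that carries the follower to threshold, and no such factor would arise.

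\emph{Spike count calculations} -- We first express $\rho$ exactly in terms of the lags. Rescale the voltage so that $\sigma=1$, which changes neither $T$ nor $\Phi$. Write $b$ for the drift, and continue it above $V_T$ so that $b,b',b''$ are bounded there. There are then $M,k>0$ and $v_*<V_R$ with
\[
b\ge-M,\quad b'\le M,\quad |b''|\le M\quad\text{on }\mathbb{R},
\qquad\quad b\ge1,\quad b'\le-k\quad\text{on }(-\infty,v_*].
\]
The letters $C,\alpha,\gamma,\eta$ denote positive constants that may change from one argument to the next, but never depend on the lag or on $\ep$.

Let $\mathcal V\ge1$ be smooth, equal to $e^{-v}$ near $-\infty$, and constant on $[V_R,V_T]$. It\^o's formula gives
\begin{equation}\label{e.lyap}
\E\,\mathcal V(V_i(t))\le e^{-t/2}\,\mathcal V(V_i(0))+C .
\end{equation}
Next let $Z(v)=2\int_{-\infty}^v\exp(-2\int_u^v b)\,du$, so that $Z'=2-2bZ$. Below $v_*$ the drift is decreasing and at least $1$, so $0<bZ\le1$ there. Hence $Z$ is positive, bounded and Lipschitz on $(-\infty,V_T]$. Set $Z_i=Z(V_i)$ when cell $i$ is active, and $Z_i=0$ otherwise.

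The mean time $\Theta_i$ to the next spike is $\int_{V_i}^{V_T}Z$ plus any remaining refractory time. It jumps by $1/\nu$ at a spike, and so
\[
dN_i=\nu\,(dt+Z_i\,dW_i+d\Theta_i).
\]
By Eq.~\eqref{e.lyap}, $\Theta_i$ is bounded in mean square. The It\^o isometry therefore gives $\rho=c\langle Z_1Z_2\rangle/\langle Z_1^2\rangle$, where brackets denote long-time averages, whose existence we check next. This is an exact counterpart of the weak noise formula of~\cite{AE}. The same isometry on one interspike interval gives $\langle Z_1^2\rangle=CV^2/\nu$.

At a coincidence both cells are refractory, and the lag determines the state of the pair up to an exchange of labels. Successive lags thus form a Markov chain, with kernel $P_\ep(x,dy)$. Starting from a coincidence of lag $x$, let $D$ be the time to the next one, and put
\[
d_\ep(x)=\E D,\qquad g_\ep(x)=\E\int_0^D(Z_1-Z_2)^2\,dt .
\]
These definitions also make sense at $x=\tref$. We need four facts, for $(x,\ep)\in[0,\tref]\times[0,1]$.

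(a) \emph{$D$ has a uniformly bounded exponential moment.} Call it a \emph{ramp} if, for a time $2\tref$, the increments of both $W_i$ stay within $1$ of a line of slope $H>M$ through the origin. For each $H$ this has probability bounded below uniformly in $c$, as is seen by writing $W_{1,2}=\sqrt{1-\ep/2}\,W_+\pm\sqrt{\ep/2}\,W_-$ with $W_\pm$ independent. During a ramp, an active stretch that begins above a level $v_0\le V_R$ lasts at most $(V_T-v_0+2)/(H-M)$. Choose $H$ to make this less than $\tref/4$. If both voltages start above $v_0$, each cell is then active for less than half of the second half of the ramp. At some moment in that half both are refractory, so the ramp contains a coincidence. For $v_0$ low enough, Eq.~\eqref{e.lyap} gives exponential moments for the returns of the pair to $\{V_1,V_2\ge v_0\}$ on a time grid of mesh $2\tref$~\cite{MT}. Each return is followed by a ramp with probability bounded below, which proves (a).

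(b) \emph{For every $\eta>0$, $\inf_{x,\ep}P_\ep(x,[0,\eta])>0$.} With probability bounded below, the leader stays within $(V_T-V_R)/2$ of $V_R$ until the follower is released. A steep ramp then makes both fire within a time $\min(\eta,\tref/2)$.

(c) \emph{For $\ep>0$ the chain is uniformly ergodic; we call its invariant law $\Pi_\ep$.} In the proof of (b), replace the ramp by one time unit without spikes. The pair is then a nondegenerate planar diffusion killed at threshold, and its transition density is bounded below on compact subsets of $(-\infty,V_T)^2$. This gives Doeblin's condition.

(d) \emph{The functions $d_\ep(x)$, $g_\ep(x)$ and, for continuous $u$, $P_\ep u(x)$ are jointly continuous in $(x,\ep)$.} Realize $W_2=cW_1+\sqrt{1-c^2}\,W'$ with $W'$ independent of $W_1$. Solutions without reset depend continuously on the driving path and the release time, and they exceed $V_T$ immediately after reaching it. So each spike time is almost surely continuous at any given $(x,\ep)$. Almost surely no new spike of one cell falls exactly on a release of the other, because a release time is known $\tref$ in advance and passage times have no atoms. Hence $D$, the next lag and the integral defining $g_\ep$ are almost surely continuous as well, and (a) lets us take expectations.

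By (a), (c) and the ergodic theorem, $\langle(Z_1-Z_2)^2\rangle=\Pi_\ep g_\ep/\Pi_\ep d_\ep$ from any initial state. Thus, for all $c<1$,
\begin{equation}\label{e.exact}
1-\rho=\ep+\frac{c\,\nu}{2\,CV^2}\,\frac{\Pi_\ep g_\ep}{\Pi_\ep d_\ep}.
\end{equation}

\emph{Growth of perturbations between spikes} -- Taking $x=\ep=0$ in (a) shows that $T$ has an exponential moment. So does $|W_T|$, where $W$ drives $Y$. Since $|b'|\le C(b+M+1)$ and $\int_0^Tb(Y_t)\,dt=V_T-V_R-W_T$, the variable $I=\int_0^T|b'(Y_t)|\,dt$ also has an exponential moment. In particular $\Lambda$ is finite. The same identity and $|b|\le b+2M$ show that $\sup_{t\le T}|Y_t|$ has all moments.

For $p\ge0$ and $0\le\gamma\le k$, consider
\begin{equation}\label{e.psi}
\tfrac12\psi''+b\psi'+p(b'+\gamma)\psi=0 .
\end{equation}
For $v\le v_*$ we take the Feynman--Kac solution $\psi(v)=\E_v\exp\int p\,(b'(Y_t)+\gamma)\,dt\in(0,1]$, with the integral running until $Y$ reaches $v_*$. We continue it to $V_T$ by Eq.~\eqref{e.psi}. It depends continuously on $(p,\gamma)$, locally uniformly in $v$.

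Suppose $\psi>0$ on $(-\infty,V_T]$. Then $\psi(Y_t)(e^{\gamma t}\Phi_t)^p$, stopped at $T$, is a positive local martingale. Moreover $e^{\gamma t}\Phi_t$ can increase only while $Y_t\ge v_*$, where $\psi$ is bounded below. Therefore, uniformly in the starting point $v\le V_T$,
\begin{equation}\label{e.max}
\PP_v\Big(\sup_{t\le T}e^{\gamma t}\Phi_t>y\Big)\le Cy^{-p}.
\end{equation}

Let $[0,p_*)$ be the largest interval of $p$ on which this positivity holds for $\gamma=0$. For each $p<p_*$ it also holds for small $\gamma>0$. Equation~\eqref{e.max}, used with a slightly larger exponent, justifies optional stopping, so that $\E\Phi_T^p=\psi(V_R)/\psi(V_T)$ with $\gamma=0$. If $p_*<\infty$, the solution at $p_*$ is nonnegative and has a zero. An interior zero would be double, which is impossible. So the only zero is at $V_T$, and $\E\Phi_T^p\to\infty$ as $p\uparrow p_*$.

With $s_*=\min(1,p_*)/2$, it follows that
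\begin{equation}\label{e.m}
m(s)=\E A^s=\frac{\E\,\Phi_T^{2s}}{\cos\pi s}
\end{equation}
is finite and strictly convex on $[0,s_*)$ and diverges as $s\uparrow s_*$. Also $m(0)=1$, and $m'(0)=2\Lambda$ because $\E\ln|\zeta|=0$. If $\Lambda<0$, Eq.~\eqref{e.kappa} therefore has exactly one root $\kappa\in(0,1/2)$. It satisfies $\kappa<s_*$ and $m'(\kappa)>0$, and $m<1$ on $(0,\kappa)$. If $\Lambda\ge0$ we set $\kappa=0$. In both cases $m>1$ on $(\kappa,s_*)$.

\emph{Transfer of small lags} -- We now make the Cauchy mechanism precise. Let $Q_\ep(x,\cdot)$ be the law of $Ax+\ep B$, and write $h_q(x)=x^q$. We show that for every $s\in(0,s_*)$ there are $C,\alpha$ with
\begin{gather}
P_\ep h_s(x)+Q_\ep h_s(x)\le C(x+\ep)^s,\qquad x/C\le g_\ep(x)\le C(x+\ep)^s,\label{e.mom}\\
\int y^q\,|P_\ep-Q_\ep|(x,dy)\le C(x+\ep)^{q+\alpha}\qquad(0\le q\le s).\label{e.tv}
\end{gather}

Put $\delta=\sqrt{x+\ep}$. Let cell 1 be released at time $0$ and cell 2 at time $-x$, and take $W_i(0)=0$. Let $Y_1,Y_2$ be the two voltages continued without reset, and $T_1,T_2$ the times at which they first reach $V_T$. We identify $(Y_1,T_1)$ with $(Y,T)$. For $t\ge0$ the gap $\Delta=Y_2-Y_1$ satisfies
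\begin{equation}\label{e.gap}
d\Delta=\beta\Delta\,dt+dw,\qquad w=-\ep W_1+\sqrt{2\ep-\ep^2}\,W',
\end{equation}
where the difference quotient $\beta$ of $b$ obeys $\beta\le M$ and $|\beta-b'(Y)|\le M|\Delta|$. Standard short-time estimates give, in every $L^n$ norm,
\begin{equation}\label{e.short}
\sup_{-x\le t\le0}|Y_2(t)-V_R|=O(\sqrt x),\qquad \Delta_0+W_2(-x)=O(x).
\end{equation}
In particular $\PP(T_2\le0)=\PP(T\le x)\le Cx$.

Fix $p\in(2s,2s_*)$ and a $\gamma>0$ for which Eq.~\eqref{e.max} holds, and let $\bar\Phi=\sup_{0\le u\le t\le T}e^{\gamma(t-u)}\Phi_t/\Phi_u$. Rounding $u$ up to an integer costs at most a factor $e^{M+\gamma}$. The Markov property at integer times then gives $\PP(\bar\Phi>y)\le C(1+\E T)\,y^{-p}$. Since $B\le2\zeta^2T\bar\Phi^2$, H\"older's inequality gives $\E B^s<\infty$, and hence the bound on $Q_\ep h_s$.

As long as $t\le T$ and $|\Delta|$ has not exceeded $\gamma/M$, the kernel $u\mapsto\exp\int_u^t\beta$ is at most $\bar\Phi$, and its derivative is at least $-M\bar\Phi$. Its total variation is thus at most $1+2MT\bar\Phi$. Solving Eq.~\eqref{e.gap} and integrating by parts gives
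\[
|\Delta_t|\le C\bar\Phi\,\Big[\,|\Delta_0|+(1+T)\sup_{[0,T]}|w|\,\Big].
\]
The bracket is $O(\delta)$ in every $L^n$ norm. So $\Delta_*=\min(\sup_{[0,T]}|\Delta|,\gamma/M)$ satisfies
\begin{equation}\label{e.gapmom}
\E\Delta_*^{2s}\le C\delta^{2s}.
\end{equation}

Let $H_a$ be the passage time of the diffusion from $V_T-a$ to $V_T$, and let $G$ be an independent standard normal variable. For $a\le1$ and $y\le\tref$,
\begin{equation}\label{e.H}
\PP(H_a>y)\le Ca/\sqrt y,\qquad \|\mathrm{law}(H_a)-\mathrm{law}(a^2/G^2)\|_{TV}\le C\sqrt a .
\end{equation}
The first bound follows by comparison with Brownian motion of drift $-M$. For the second we may take $a\le\tref$, and we note that $a^2/G^2$ is the passage time without drift. On the time interval $[0,a]$, Girsanov's theorem bounds the relative entropy of the two path laws by $Ca$, so their distance is $O(\sqrt a)$ by Pinsker's inequality. Each process fails to reach $V_T$ in that interval with probability $O(\sqrt a)$.

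Define $\hat x=\min(|T_1-T_2|,\tref)$ if $T_2>0$, and $\hat x=\tref$ otherwise. If $\hat x<\tref$, the spikes at $T_1$ and $T_2$ form the next coincidence and its lag is $\hat x$. In all cases the next lag is at most $\hat x$. On $\{T_2>0\}$, given the past at $T_\wedge=\min(T_1,T_2)$, the time $|T_1-T_2|$ has the law of $H_a$ with $a=|\Delta_{T_\wedge}|$. Since $s<1/2$, Eq.~\eqref{e.H} gives $\E\min(H_a,\tref)^s\le C\min(a,1)^{2s}$. Together with Eq.~\eqref{e.gapmom}, this yields
\begin{equation}\label{e.xhat}
P_\ep h_s(x)\le\E\,\hat x^s\le C\delta^{2s}.
\end{equation}

We turn to $g_\ep$. If $\hat x<\tref$, exactly one cell is active for a total time $x+\hat x$, and $|Z_1-Z_2|\le C\Delta_*$ while both are active. If $\hat x=\tref$, the integral defining $g_\ep$ is at most $CD$. In either case it is at most
\[
Cx+C(1+T+D)(\hat x+\Delta_*^2).
\]
The last factor is bounded, and its mean is $O(\delta^{2s'})$ for every $s'<s_*$. H\"older's inequality and (a) give the upper bound on $g_\ep$. For the lower bound, the leader is active alone and near $V_R$ for the whole time $x$ with probability bounded below. This proves Eq.~\eqref{e.mom}.

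For Eq.~\eqref{e.tv} we may assume that $\delta$ is small and positive. Write $X\prec\delta^r$ if for every $\iota>0$ there are $C,\alpha$ with $\PP(|X|>\delta^{r-\iota})\le C\delta^\alpha$. The moment bounds above give
\[
T,\ \ \frac1T,\ \ e^{I},\ \ \sup_{[0,T]}\big(|b'(Y)|+|W_1|+|W'|\big)\prec1,\qquad
\sup_{[0,T]}|\Delta|\prec\delta,\qquad \hat x\prec\delta^2 .
\]
We compare $\Delta$ with the solution $L$ of
\[
dL=b'(Y)L\,dt+\sqrt{2\ep}\,dW',\qquad L_0=-W_2(-x).
\]
Given $Y$, the variable $L_T$ is a centered Gaussian with variance
\[
x\,\Phi_T^2+2\ep\int_0^T\frac{\Phi_T^2}{\Phi_u^2}\,du\ \ge\ \delta^2e^{-2I}\min(1,T).
\]
Hence $L_T^2/G^2$ has exactly the law $Q_\ep(x,\cdot)$, and $1/L_T\prec\delta^{-1}$.

The difference $\Delta-L$ solves a linear equation with coefficient $b'(Y)$. Its initial value is $\prec\delta^2$ by Eq.~\eqref{e.short}, and its forcing is $O(\Delta^2)\,dt+d(w-\sqrt{2\ep}\,W')$. The kernel $\Phi_T/\Phi_u$ is at most $e^I$ and has total variation at most $Ie^I$, so $\Delta_T-L_T\prec\delta^2$. Next, $T-T_\wedge\prec\delta^2$. By the Brownian modulus of continuity, the increments of $W_1$ and $W'$ over $[T_\wedge,T]$ are then $\prec\delta$. Equation~\eqref{e.gap} gives $\Delta_T-\Delta_{T_\wedge}\prec\delta^2$. Altogether, $a=|\Delta_{T_\wedge}|$ satisfies
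\[
a\prec\delta,\qquad \ln\big(a/|L_T|\big)\prec\delta .
\]

The next lag equals $|T_1-T_2|$ outside an event of probability $O(\delta^\alpha)$. By Eq.~\eqref{e.H}, its law is within $O(\delta^\alpha)$ of that of $a^2/G^2$ in total variation. The density of $\ln G^2$ has bounded variation. Conditionally on $(a,L_T)$, replacing $a$ by $|L_T|$ therefore changes this law by at most $C|\ln(a/|L_T|)|$. This proves Eq.~\eqref{e.tv} for $q=0$. The remaining cases follow from H\"older's inequality for the measure $|P_\ep-Q_\ep|(x,\cdot)$, using Eq.~\eqref{e.mom} with an exponent between $s$ and $s_*$.

\emph{Matching of scales} -- When $\Lambda<0$, typical lags turn out to be of order $\ep$, whereas Eq.~\eqref{e.exact} is dominated by rare lags of order one. We control each range and then connect the two.

Consider first $q\in(\kappa,s_*)$, with either sign of $\Lambda$. Here $Q_\ep h_q(x)\ge\max\{m(q)x^q,\ep^q\,\E B^q\}$ and $m(q)>1$. By Eq.~\eqref{e.tv}, there are $\gamma,\eta$ such that
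\[
P_\ep h_q(x)\ge x^q+\gamma(x+\ep)^q\qquad\text{for }x,\ep\le\eta .
\]
Integrating against $\Pi_\ep$ and using invariance gives $\gamma\int_{x\le\eta}(x+\ep)^q\,d\Pi_\ep\le\int_{x>\eta}x^q\,d\Pi_\ep$. Let $n_\ep=\Pi_\ep h_1$ be the mean lag. Since lags are bounded, we conclude that for every $q>\kappa$ and all small $\ep$,
\begin{equation}\label{e.outer}
\int(x+\ep)^q\,d\Pi_\ep\le C_q\,n_\ep .
\end{equation}
Equations~\eqref{e.exact} and~\eqref{e.mom} now give $1-\rho\ge n_\ep/C\ge\ep^q/C'_q$ for every $q>\kappa$. With $\kappa=0$ this proves {\it iii}). From here on, $\Lambda<0$.

Consider next $q\in(0,\kappa)$. Here $Q_\ep h_q(x)\le m(q)x^q+\ep^q\,\E B^q$ and $m(q)<1$. For small $\eta$ and $\ep\le\eta$, the function $F(x)=\min(x,\eta)^q$ therefore satisfies
\begin{equation}\label{e.inner}
P_\ep F\le(1-\gamma)F+C\ep^q .
\end{equation}
This follows from Eq.~\eqref{e.tv} when $x\le\eta$, and from (b), applied to $\eta/2$, when $x>\eta$. Thus $\Pi_\ep F\le C\ep^q$, and the laws of $x/\ep$ are tight. By Eq.~\eqref{e.tv} with $q=0$, any limit solves $\ell\overset{d}{=}A\ell+B$. The solution is unique, because $\E\ln A<0$ makes products of independent copies of $A$ tend to zero.

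The function $\phi(y)=\E[(Ay+B)^\kappa-(Ay)^\kappa]$ is continuous, positive and at most $\E B^\kappa$. Put $J=\E\phi(\ell)\in(0,\infty)$. The Kesten--Goldie theorem~\cite{Kesten,Goldie} applies to positive $A,B$ with $\ln A$ nonlattice, $\E A^\kappa=1$, $\E A^\kappa\ln^+\!A<\infty$ and $\E B^\kappa<\infty$. It states that $y^\kappa\,\PP(\ell>y)\to J/[\kappa\,m'(\kappa)]$. Its hypotheses hold here, which proves {\it ii}).

The link between the two ranges is the function $h_\kappa$, which $Q_0$ leaves invariant. Set $r_\ep=(Q_\ep-P_\ep)h_\kappa$. Invariance of $\Pi_\ep$ gives
\begin{equation}\label{e.flux}
\Pi_\ep r_\ep=\Pi_\ep(Q_\ep h_\kappa-h_\kappa)=\ep^\kappa\int\phi(x/\ep)\,d\Pi_\ep\sim J\ep^\kappa .
\end{equation}
It remains to show that $\Pi_\ep g_\ep/\Pi_\ep r_\ep$ has a finite, positive limit.

By Eq.~\eqref{e.outer}, every sequence $\ep\to0$ has a subsequence along which $\Pi_\ep/n_\ep$ converges vaguely on $(0,\tref]$ to a measure $\lambda$, with $\lambda h_q<\infty$ for all $q>\kappa$. Suppose $u_\ep(x)$ is jointly continuous and $|u_\ep(x)|\le C(x+\ep)^q$ for some $q>\kappa$. Equation~\eqref{e.outer}, with an exponent between $\kappa$ and $q$, makes the contribution of small $x$ uniformly small. Hence, along the subsequence,
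\begin{equation}\label{e.conv}
\Pi_\ep u_\ep/n_\ep\to\lambda u_0 .
\end{equation}
By (d) and Eqs.~\eqref{e.mom} and~\eqref{e.tv}, this applies to $g_\ep$, to $r_\ep$, to $h_1$, and to $P_\ep u$ for any continuous $u$ that vanishes near $0$. In particular, $\lambda h_1=1$ and $\lambda P_0=\lambda$ on $(0,\tref]$.

We claim that for each measurable $g$ with $|g|\le Ch_q$ for some $q>\kappa$, there is a number $\chi(g)$, independent of the subsequence, such that
\begin{equation}\label{e.claim}
\lambda g=\chi(g)\,\lambda r_0 .
\end{equation}
By Eq.~\eqref{e.inner} at $\ep=0$, the series $u=\sum_{n\ge0}P_0^ng$ converges, and $|u|\le C_{q_-}h_{q_-}$ for every $q_-\in(0,\kappa)$. Extend $u$ by zero beyond $\tref$ and put $R=u-Q_0u$. This function is bounded on $[0,\infty)$, and it equals $g+(P_0-Q_0)u$ on $[0,\tref]$. Taking $q_-$ close to $\kappa$ in Eq.~\eqref{e.tv} shows that $|R|\le Ch_{q_1}$ for some $q_1>\kappa$. Since $|Q_0^nu|\le Cm(q_-)^nh_{q_-}$, we have $u=\sum_{n\ge0}Q_0^nR$. By Laplace inversion, this reads
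\begin{equation}\label{e.renew}
u(x)=R(x)+\int_{-\infty}^{\infty}R(xe^t)\,U(t)\,dt,\qquad
U(t)=\frac1{2\pi i}\int_{\mathrm{Re}\,z=q_-}e^{-zt}\,\frac{m(z)}{1-m(z)}\,dz .
\end{equation}

The inversion is valid because, by Eq.~\eqref{e.m}, $m$ is analytic for $0<\mathrm{Re}\,z<s_*$ and decays exponentially in $|\mathrm{Im}\,z|$, uniformly on closed substrips. Off the real axis $|\cos\pi z|>\cos(\pi\,\mathrm{Re}\,z)$, so $|m(z)|<m(\mathrm{Re}\,z)$. We can therefore choose $q_+\in(\kappa,\min(q_1,s_*))$ so that the simple zero at $\kappa$ is the only zero of $1-m$ with $q_-\le\mathrm{Re}\,z\le q_+$. Moving the contour, as in renewal theory with exponential remainder~\cite{Stone}, gives $U(t)=e^{-\kappa t}/m'(\kappa)+O(e^{-q_+t})$ for all real $t$. Substituting in Eq.~\eqref{e.renew}, we find on $[0,\tref]$ that
\[
u=\chi(g)\,h_\kappa+\tilde u,\qquad |\tilde u|\le Ch_{q_+},\qquad
\chi(g)=\frac1{m'(\kappa)}\int_0^\infty R(y)\,y^{-\kappa-1}\,dy .
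\]
Since $r_0=h_\kappa-P_0h_\kappa$, this gives $g=u-P_0u=\chi(g)\,r_0+\tilde u-P_0\tilde u$. The remainder $\tilde u$ is $\lambda$-integrable and vanishes at $0$, so $\lambda P_0\tilde u=\lambda\tilde u$. Equation~\eqref{e.claim} follows.

Taking $g=h_1$ shows that $\lambda r_0\ne0$, so $\lambda r_0>0$ by Eqs.~\eqref{e.flux} and~\eqref{e.conv}. Taking $g=g_0$ shows that $\Pi_\ep g_\ep/\Pi_\ep r_\ep\to\chi(g_0)$ along every such subsequence, and hence as $\ep\to0$. The limit is positive because $g_0\ge h_1/C$. Finally, $\Pi_\ep d_\ep\to d_0(0)=1/\nu$ by (d) and {\it ii}). Equations~\eqref{e.exact} and~\eqref{e.flux} now prove {\it i}), with
\[
K=\frac{\nu^2J\,\chi(g_0)}{2\,CV^2}.
\]

\emph{Dependence of the exponent on firing rate} -- For the LIF model $\Phi_T=e^{-T}$, so $\Lambda=-\E T<0$ and Eq.~\eqref{e.kappa} reads $\E e^{-2\kappa T}=\cos\pi\kappa$. The Laplace transform of $T$ is classical~\cite{Siegert}, and in the original units the equation becomes
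\begin{equation}\label{e.lif}
\frac{\int_0^\infty t^{2\kappa-1}\exp[-t^2+2t(V_R-\mu)/\sigma]\,dt}
{\int_0^\infty t^{2\kappa-1}\exp[-t^2+2t(V_T-\mu)/\sigma]\,dt}=\cos\pi\kappa .
\end{equation}

For a fixed noise path, raising $\mu$ strictly shortens $T$. This raises $\nu$, and it raises $m(s)$ for each $s\in(0,1/2)$, so it strictly lowers $\kappa$. As $\mu\to-\infty$ we have $T\to\infty$, so $m(s)\to0$ for each such $s$, and $\kappa\to1/2$. In the other direction, Jensen's inequality gives
\[
e^{-2\kappa\,\E T}\le\cos\pi\kappa<e^{-\pi^2\kappa^2/2}.
\]
This is Eq.~\eqref{e.bound}, and it shows that $\kappa\to0$ as $\mu\to\infty$.

For the QIF model, again with the noise amplitude scaled to $1$, the occupation density of $Y$ before $T$ gives
\[
\Lambda=2\int_{V_R}^{V_T}du\int_{-\infty}^u dv\;b'(v)\exp\Big(-2\int_v^ub\Big).
\]
Here $b$ is even and $b'$ is odd and increasing. If $V_R=-V_T$, the region $v<V_R$ contributes negatively. The remaining triangle and the exponential weight are invariant under $(v,u)\mapsto(-u,-v)$. On that triangle we may therefore replace $b'(v)$ by $[b'(v)-b'(u)]/2<0$. Thus $\Lambda<0$, which completes the proof of {\it iv}).

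To see what this means for the correlation-rate relationship, take two refractory LIF pairs that differ only in $\mu$. By {\it i}) and {\it iv}),
\begin{equation}\label{e.reverse}
\frac{1-\rho_{\rm fast}(c)}{1-\rho_{\rm slow}(c)}\to\infty\qquad\text{as }c\uparrow1 .
\end{equation}
The same holds along the rays of constant $\mu/\sigma$, with $V_R=0$, used in~\cite{SB}. Moving out along a ray leaves $Y/\sigma$ unchanged and lowers $V_T/\sigma$, which again shortens $T$. So whenever the faster pair has the larger susceptibility, the two curves $\rho(c)$ must cross.

The exponent can be far below $1/2$. For $\tref=0.5$, one of the values used in~\cite{SB}, and $\nu=1$, Eq.~\eqref{e.bound} gives $\kappa<0.21$, whatever $\mu$ and $\sigma$ produce this rate. Asymptotically, halving $1-\rho$ then requires cutting the private noise variance more than thirtyfold. Under a square root law a factor of four would do.

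Equation~\eqref{e.main} also tells us how much of the correlation is missed by linear response and its higher order corrections. Start both cells at reset. By the Wiener chaos expansion~\cite{Janson}, the count correlation at time $t$ is $\sum_{n\ge1}S_n(t)c^n$, where $S_n(t)$ is the fraction of the count variance carried by order $n$ in the input. By the continuity theorem for generating functions, $\rho(c)=\sum_{n\ge1}S_nc^n$ with $S_n\ge0$, and $S_1$ is the susceptibility $S$. If $\Lambda<0$, then $\sum_nS_n=1$, and the decreasing sequence $\sum_{j>n}S_j$ has generating function $(1-\rho)/(1-c)\sim K(1-c)^{\kappa-1}$. Karamata's Tauberian theorem~\cite{Feller} gives
\begin{equation}
\sum_{j>n}S_j\sim\frac{K}{\Gamma(1-\kappa)}\,n^{-\kappa}.
\end{equation}
Approximating $\rho$ by its Taylor polynomial to within $\theta$, uniformly on $0\le c<1$, thus takes of order $\theta^{-1/\kappa}$ terms.

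In summary, for refractory IF cells that contract on average between spikes, a single number computed from one cell fixes the approach of $\rho$ to $1$, the tail of the spike time jitter, and the weight of high orders in the input. The refractory period is needed for the mechanism, but its length does not appear in Eq.~\eqref{e.kappa}. Our results are asymptotic at fixed $\tref>0$, and we have not estimated how close to $1$ the curves in Eq.~\eqref{e.reverse} cross. For $\Lambda\ge0$ we have only excluded a power law. We expect $\rho$ to stay away from $1$ when $\Lambda>0$, but have not proved it. Heterogeneous pairs and temporally correlated inputs also remain to be treated. In the latter case threshold crossings have finite speed, and the Cauchy multiplier should give way to a ratio of velocities at lags shorter than the synaptic time constant.

\end{document}
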